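\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\disc}{disc}

\title{\textsf{Ripple}: The Power and Limits of Optimizing\\ Per-Step Independent Noise in DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work proposes to improve differentially private SGD (DP-SGD) by optimizing its noise distribution for the task. We study how much this can achieve when the noise is independent across steps, the moments accountant certifies a constant privacy budget, and the model and optimizer are arbitrary.

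We introduce \emph{ripple noise}, which is obtained from Gaussian noise by changing signs only. With fixed batches, exact arithmetic and a purpose-built optimizer, it finds a planted coordinate among $d$ from $d^{o(1)}$ records. With fixed batches and polynomial model size and step count, Gaussian, Laplace and \textsf{PLRV-O} noise need $\tilde\Omega(\sqrt d)$ records. Ripple noise also estimates the mean of any bounded function of $K$ independent records from $K^{(1+o(1))K}$ records, on any finite domain.

We then show that no noise distribution can reduce this exponent by more than a factor of two. An explicit function of $K$ sufficiently long records needs $K^{(1/2-o(1))K}$ records, for every noise density and model size, with fixed batches or Poisson sampling, and for any number of steps subexponential in the record length. An unrestricted private algorithm needs $O(K)$. Thus, for any step budget $T\ge N$, optimized DP-SGD on $N$ records can estimate all statistics of order $K$ only up to a threshold $K=\Theta(\log N/\log\log N)$, and ripple noise attains this order.
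\end{abstract}

\section{Introduction}
\label{sec:intro}

DP-SGD~\cite{abadi} clips per-example gradients, sums them over a batch, and adds noise. The noise is almost always Gaussian. Yang et al.~\cite{plrvo} proposed to treat its probability density function (PDF) as a decision variable, and to maximize the utility of a given task subject to a bound on the moments of the privacy loss. Their \textsf{PLRV-O} framework searches over Laplace distributions with a random scale, and uses the expected magnitude of the noise, its \emph{distortion}, as a surrogate for utility.

\medskip\noindent\textbf{Motivation.} The problem behind the surrogate, over all PDFs and with the true utility, raises two questions.

First, can the shape of the noise matter by more than a constant? The available evidence suggests that it cannot. In high dimension and for small $\delta$, Gaussian noise has asymptotically optimal squared error among additive noises~\cite{wei}. The $\Omega(\sqrt d)$ cost of selecting one of $d$ candidates, which Gaussian noise pays, is paid by every single-pass pan-private algorithm~\cite{cheu}.

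Second, if the shape does matter, is there a ceiling? A ceiling must hold for an arbitrary PDF, and for many adaptive steps that reuse the same records. Single-pass arguments do not allow reuse. The argument of~\cite{asi} allows it, but relies on splitting Gaussian noise into Gaussian shares.

\begin{table}[h]
\centering\small
\caption{Records needed at a constant privacy budget with fixed batches. Here $n$ is the model size and $T$ the number of steps. The third row also holds under Poisson sampling; it uses records of $K^{O(K^2)}\log(T+1)$ bits.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Noise & Planted coordinate among $d$ & Statistics of order $K$\\
\midrule
Gaussian, Laplace, \textsf{PLRV-O} & $\Omega\big(\sqrt{d/\log(10nT)}\big)$ & \\
Ripple (this paper) & $\exp\big(O(\sqrt{\log d\log\log d})\big)$ & at most $K^{(1+o(1))K}$\\
Every PDF (this paper) & & at least $K^{(1/2-o(1))K}$\\
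\midrule
Unrestricted private algorithm & $O(\log d)$ & $O(K)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{The \textsf{Ripple} Approach.} We answer yes to both questions (Table~\ref{tab:main}). A noisy gradient has the form $Y=G+Z$, where $G$ is the gradient sum. If the PDF of $Z$ slightly favors certain values of a polynomial $\Theta(Z)$ modulo $2\pi$, then $Y$ carries weak information about $\Theta(Y-G)$. As a polynomial in $G$, this has a leading part that we control and lower-order parts with public coefficients. A second visit to the batch cancels the next degree, a third visit the one after, and so on. Hence $K$ epochs give access to polynomials of degree $K$.

The ceiling comes from the converse. Using a record in a hard interaction with $K-1$ others requires combining $K$ of its steps, and privacy makes the total weight of such combinations at most about $K^{-K/2}$. Our contributions are as follows.

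\begin{enumerate}
\item[(1)] \textbf{A noise PDF with polynomial access to the batch.} Ripple noise has exactly the distortion of Gaussian noise and, up to a constant, its privacy moments (Theorem~\ref{thm:noise}). With a purpose-built optimizer, $K$ steps on a fixed batch give an unbiased estimate of $e^{\ii f}$ for any degree-$K$ polynomial $f$ of an integer batch sum (Theorem~\ref{thm:phase}).
\item[(2)] \textbf{A superpolynomial gain from noise shape.} With $K$ epochs over fixed batches, $K$ constant, $\tilde O(d^{1/K})$ records suffice to find a planted coordinate. Three epochs already beat $\sqrt d$, and more epochs give $d^{o(1)}$ (Corollary~\ref{cor:select}).
\item[(3)] \textbf{A ceiling for every PDF.} Our main theorem is a lower bound for all per-step independent noises with a bounded moments accountant, on long records and for subexponentially many steps (Theorem~\ref{thm:lower}). It determines the order of the statistics that optimized DP-SGD can estimate, up to a factor $2+o(1)$ (Corollary~\ref{cor:law}).
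\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\subsection{DP-SGD with Arbitrary Noise}

A dataset is $X=(x_1,\dots,x_N)\in\cX^N$, where $\cX$ is finite. We normalize the clipping threshold to $1$.

\begin{definition}[Run of DP-SGD]
\label{def:run}
A run with $T$ steps and model size $n$ releases
\[
Y_t=\sum_{i=1}^N S_{t,i}\,g_{t,i}(x_i;Y_{<t})+Z_t\in\R^n,\qquad t=1,\dots,T,
\]
and outputs a possibly randomized function of $Y=(Y_1,\dots,Y_T)$. The measurable maps $g_{t,i}$ satisfy $\|g_{t,i}\|_2\le1$. The noise $Z_t$ has a positive PDF $p_t$. The bit $S_{t,i}$ equals $1$ with probability $\zeta_{t,i}\in\{0\}\cup[1/N,1]$. All the $Z_t$ and $S_{t,i}$ are independent, and their laws are fixed in advance.
\end{definition}

The maps $g_{t,i}$ cover every architecture, loss and optimizer. \emph{Fixed batches} means that all $\zeta_{t,i}$ are $0$ or $1$; this includes full-batch training. \emph{Poisson sampling} means that they share a common value. Our lower bounds extend by averaging to a random initialization or data order, provided that their hypotheses hold for each outcome.

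\subsection{Moments Accounting Function}

Two datasets are adjacent if one results from the other by replacing one record's gradients with zero. Put $p^{v,\zeta}=(1-\zeta)p+\zeta p(\cdot-v)$. The moments accountant~\cite{abadi} of a run is
\[
\alpha(\lambda)=\max_i\sum_{t=1}^T\ \sup_{\|v\|_2\le1}\ \ln\max\left\{\int\frac{(p_t^{v,\zeta_{t,i}})^{\lambda+1}}{p_t^{\lambda}},\ \int\frac{p_t^{\lambda+1}}{(p_t^{v,\zeta_{t,i}})^{\lambda}}\right\},\qquad\lambda\ge1.
\]
It certifies $(\epsilon,\delta)$-differential privacy with $\delta=\exp(\alpha(\lambda)-\lambda\epsilon)$, whatever the model. A PDF with a finite accountant is positive almost everywhere, which is why Definition~\ref{def:run} assumes positivity.

For $0<\rho\le1/2$, a run has \emph{budget $\rho$} if $\alpha(\lambda)\le\rho\lambda(\lambda+1)$ for all $\lambda\ge1$. These are the moments of a Gaussian mechanism, and they give $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$ for every $\delta\le1/e$. Our algorithms meet this condition.

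Our lower bounds use only $\alpha(1)$. Since $\alpha(\lambda)/\lambda$ is nondecreasing~\cite{mironov}, any certificate as above with $\delta\le1$ implies $\alpha(1)\le\epsilon$. Let
\[
\chi_t^2=\sup_{\|v\|_2\le1}\int\frac{p_t(z-v)^2}{p_t(z)}\,dz-1 .
\]
Then $\sum_t\ln(1+\zeta_{t,i}^2\chi_t^2)\le\alpha(1)$, and therefore
\begin{equation}
\label{eq:V}
\sum_t\zeta_{t,i}^2\chi_t^2\le e^{\alpha(1)}-1\qquad\text{for every }i.
\end{equation}
For a run with budget $\rho$, the right side is at most $4\rho$.

\section{Problem Statement}
\label{sec:problem}

The records are drawn independently from an unknown distribution $P$. For a given task and budget, we ask for the fewest records with which some run succeeds. We consider two families of tasks.

\begin{definition}[Planted Selection]
Features $\psi_1,\dots,\psi_d:\cX\to\{\pm1\}$ are known. Under $P$, one feature $\psi_j$ always equals $1$, and the others are uniform and pairwise independent. The task is to output $j$.
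\end{definition}

In the \emph{planted coordinate} task, $\psi_l(x)=x_l$ and $P$ is uniform on $\{x\in\{\pm1\}^d:x_j=1\}$. Learning a parity from uniform examples $(a,y)\in\{0,1\}^k\times\{0,1\}$ is another instance, with $d=2^k$ and $\psi_l(a,y)=(-1)^{y+\langle l,a\rangle}$. At a constant budget, the exponential mechanism~\cite{mcsherry} solves planted selection with $O(\log d)$ records.

\begin{definition}[Statistic of Order $K$]
For a symmetric $F:\cX^K\to[-1,1]$, let $\theta_F(P)=\E F(x_1,\dots,x_K)$, where $x_1,\dots,x_K\sim P$ are independent. A run \emph{estimates} $\theta_F$ if, for every $P$, its output is within $1/4$ of $\theta_F(P)$ with probability at least $2/3$.
\end{definition}

An unrestricted private algorithm averages $F$ over disjoint $K$-tuples and adds scalar Gaussian noise. It needs $O(K/\sqrt\rho)$ records. DP-SGD cannot do this directly, because each gradient sees only one record.

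\subsection{Drawbacks of Gaussian, Laplace and Randomized-Scale Noise}

The following bound is our baseline. Its Gaussian case follows from known techniques~\cite{asi,braverman,jayram}. Appendix~\ref{app:baseline} gives a proof that also covers the search space of~\cite{plrvo}.

\begin{proposition}[Scale Families]
\label{prop:baseline}
Suppose that each $Z_t$ is an independent, possibly random scale $b_t>0$ times a vector of i.i.d.\ standard Gaussian or standard Laplace coordinates. Let $\mu^2=\max_i\sum_t\zeta_{t,i}\E[b_t^{-2}]$. Let $\Lambda=1$ in the Gaussian case and $\Lambda=\ln(10nT)$ in the Laplace case. Then the run finds a uniformly random planted coordinate with probability at most
\[
\frac1d+\frac1{10}+2N\mu\sqrt{\Lambda/d}.
\]
\end{proposition}

For Gaussian or Laplace noise with a fixed scale, $\alpha(1)=O(1)$ implies $\sum_t\zeta_{t,i}^2\E[b_t^{-2}]=O(1)$. The same holds for \textsf{PLRV-O} noise whenever the accountant of~\cite{plrvo} reports $O(1)$ at $\lambda=1$ (see Appendix~\ref{app:baseline}). So these noises need $N=\Omega(\sqrt{d/\Lambda})$ with fixed batches. With Poisson sampling $\mu^2=O(N)$, and they need $N=\Omega((d/\Lambda)^{1/3})$.

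\section{Methodology}
\label{sec:method}

\subsection{Ripple Noise}

Fix features $\psi:\cX\to\{-1,0,1\}^D$, and write $H=\sum_x\psi(x)\in\mathbb Z^D$ for their sum over a batch. Let $\cM$ be a nonempty set of nonconstant monomials in $u_1,\dots,u_D$, of degree at most $K$, that is closed under taking nonconstant divisors. Write $\nu\in\cM$ as $u_{\nu_1}\cdots u_{\nu_{|\nu|}}$ with $\nu_1\le\dots\le\nu_{|\nu|}$. The gradient has one coordinate for each pair $(\nu,a)$ with $1\le a\le|\nu|$, so $n=\sum_{\nu}|\nu|$. Put
\[
\Theta(z)=\sum_{\nu\in\cM}\ \prod_{a=1}^{|\nu|}\omega z_{\nu,a},\qquad\omega=2\pi\sqrt n .
\]

\begin{definition}[Ripple Noise]
Let $0<\eta\le1/2$ and $\sigma=1/\eta$, and let $\varphi$ be the PDF of $\mathcal N(0,\sigma^2I_n)$. Ripple noise has the PDF
\[
p(z)=\varphi(z)\,\big(1+\eta\sin\Theta(z)\big).
\]
\end{definition}

To sample it, draw $G\sim\varphi$ and keep it with probability $(1+\eta\sin\Theta(G))/2$. Otherwise, change the sign of every coordinate $(\nu,1)$. The next result is proved in Appendix~\ref{app:noise}.

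\begin{theorem}[Distortion and Privacy of Ripple Noise]
\label{thm:noise}
This procedure samples from $p$. In particular, the vector of absolute values of the coordinates has the same law under $p$ and $\varphi$. Moreover, for $\|v\|_2\le1$ and $\lambda\ge1$,
\[
\ln\int p(z-v)^{\lambda+1}p(z)^{-\lambda}\,dz\le6\eta^2\lambda(\lambda+1).
\]
\end{theorem}

From now on $\eta=\sqrt{\rho/(6K)}$. Then $K$ epochs over fixed disjoint batches have budget $\rho$. This holds for every model and every dataset.

\subsection{Removing One Degree per Epoch}

Let $\gamma=\E_{Z\sim p}\,e^{-\ii\Theta(Z)}$, a constant that does not depend on the data. The optimizer keeps one public polynomial for each batch.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: \textsf{Ripple} on one batch.}\\
\textbf{Input:} a real polynomial $f$ with monomials in $\cM\cup\{1\}$.\\
For $k=K,K-1,\dots,1$, in successive epochs:
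\begin{enumerate}
\item For $|\nu|=k$, let $f_\nu$ be the coefficient of $\nu$ in $f$. Choose $c_{\nu,1}\in[0,2\pi)$ congruent to $(-1)^kf_\nu$ modulo $2\pi$, and set $c_{\nu,a}=1$ for $a\ge2$. For $|\nu|\ne k$, set $c_{\nu,a}=0$.
\item Release $Y=\sum_xg(x)+Z$, where $g(x)_{\nu,a}=c_{\nu,a}\psi_{\nu_a}(x)/\omega$ and $Z\sim p$ is fresh.
\item Form the polynomial $Q(u)=\sum_{\nu\in\cM}\prod_{a}\big(\omega Y_{\nu,a}-c_{\nu,a}u_{\nu_a}\big)$.
\item Replace $f$ by $f-Q$, and delete its terms of degree $k$.
\end{enumerate}
\textbf{Output:} $W=\gamma^{-K}e^{\ii f}$, where $f$ is now a constant.
\end{minipage}}
\end{center}

Only line 2 reads the data. Since $\|g(x)\|_2\le1$, clipping has no effect. The map $g$ is the gradient in $w$ of the diagonal linear network $\omega^{-1}\sum_{\nu,a}w_{\nu,a}c_{\nu,a}\psi_{\nu_a}(x)$. The optimizer sets the weights $c$ and keeps $w=0$, where the gradient in $c$ vanishes. The following is proved in Appendix~\ref{app:phase}.

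\begin{theorem}[Polynomial Access]
\label{thm:phase}
For every batch and every input polynomial $f$, Algorithm 1 returns
\[
W=e^{\ii f(H)}\prod_{t=1}^K\gamma^{-1}e^{-\ii\Theta(Z_t)},
\]
where $Z_1,\dots,Z_K$ are its noise vectors. Consequently $\E W=e^{\ii f(H)}$. Moreover, $|W|^2\le(54K/\rho)^K$.
\end{theorem}

The bound on $|W|$ depends neither on the model size, nor on the batch size, nor on the coefficients of $f$.

\section{The \textsf{Ripple} Framework}
\label{sec:framework}

The full run splits the data into disjoint batches, applies Algorithm 1 to each, and averages the outputs. It makes $K$ epochs, draws the noise of every step independently from one PDF, and has budget $\rho$. Write $A_K=(54K/\rho)^K$. Appendix~\ref{app:cor} proves the following consequences, where $\beta\in(0,1/2)$ is the failure probability.

\begin{corollary}[All Statistics of Order $K$]
\label{cor:stat}
For every finite $\cX$, every symmetric $F:\cX^K\to[-1,1]$ and every $\tau\in(0,1)$, \textsf{Ripple} approximates $\theta_F(P)$ within $\tau$ using
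\[
N=K\big\lceil2A_K\ln(2/\beta)/\tau^2\big\rceil
\]
records, $N$ steps, and model size at most $K\binom{|\cX|+K}{K}$.
\end{corollary}

Batches may be much larger than $K$. A batch of $m$ records then gives access to all $\binom mK$ of its $K$-tuples at the same privacy cost.

\begin{corollary}[Low-Degree Tests]
\label{cor:test}
Let $s(P)\in\{\pm1\}$. Suppose that a known polynomial $q$ of degree at most $K$ satisfies $\E(q(H)-s(P))^2\le1/3$ on batches of $m$ records from $P$. Then \textsf{Ripple} recovers $s(P)$ from $m\lceil8A_K\ln(1/\beta)\rceil$ records.
\end{corollary}

Thus, for constant $K$, $\rho$ and $\beta$, DP-SGD matches every such non-private test up to a constant factor.

\begin{corollary}[Planted Selection]
\label{cor:select}
For $d\ge3$, \textsf{Ripple} solves planted selection in $K$ epochs with model size $dK(K+1)/2$ and
\[
N=O\Big(KA_K\,d^{1/K}\log d\,\log\frac{\log d}{\beta}\Big).
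\]
For constant $\rho$ and $\beta$, a suitable $K$ gives $N=\exp(O(\sqrt{\log d\log\log d}))$.
\end{corollary}

Together with Proposition~\ref{prop:baseline}, this gives a superpolynomial gain over Gaussian noise. Ripple noise has the same distortion as the Gaussian noise from which it is made, so no surrogate based on distortion can detect the gain. The corollary also learns $k$-bit parities from $2^{O(\sqrt{k\log k})}$ records, with a model of size $2^{O(k)}$.

\section{The Limit of Noise Optimization}
\label{sec:limit}

The factor $A_K$ arises because $K$ weak signals are multiplied. One might hope to avoid it with a better PDF, with more steps, or with error correction across records. We show that essentially its square root is unavoidable. On $\cX=\{0,1\}^r$, consider the generalized inner product
\begin{equation}
\label{eq:gip}
F(x_1,\dots,x_K)=(-1)^{\sum_{l=1}^rx_{1,l}\cdots x_{K,l}} .
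\end{equation}

\begin{theorem}[Lower Bound for Every PDF]
\label{thm:lower}
Let $K\ge2$, $T\ge1$ and $V>0$. Put
\[
N_0=\frac1{20}\Big(\frac K{eV}\Big)^{K/2},\qquad M=\big\lceil50(N_0+K)^2\big\rceil,
\]
and let $r\ge16^K\big(M^K+K\ln(T+1)+N_0V+6\big)$. Every run with at most $T$ steps and $\alpha(1)\le\ln(1+V)$ that estimates $\theta_F$, for $F$ in~\eqref{eq:gip}, uses more than $N_0$ records.
\end{theorem}

The theorem places no restriction on the model size or on computation, and the PDF may change from step to step. For budget $\rho$ we may take $V=4\rho$. The number of records needed for statistics of order $K$ is then between
\[
\frac1{20}\Big(\frac K{4e\rho}\Big)^{K/2}\qquad\text{and}\qquad O\Big(K\Big(\frac{54K}\rho\Big)^K\Big).
\]

The proof is in Appendix~\ref{app:lower} and has three parts.
\begin{enumerate}
\item We expand the effect of one record over the subsets of steps in which it acts. By privacy, all subsets of size at least $K$ together contribute $O((eV/K)^{K/2})$.
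\item For a smaller subset, we assign a different second record to each of its steps. Because the noise is additive, a change of variables removes that record from that step. The term becomes a mixture of products in which every factor misses one of $K$ given records. Such products have exponentially small correlation with~\eqref{eq:gip}.
\item A hybrid argument compares uniform records with records on which $F$ is identically $1$. The error of the first part is paid once per record, although there are about $N^K$ constraints.
\end{enumerate}

\begin{corollary}[The Reachable Order]
\label{cor:law}
Fix $\rho$. Let $K^*(N,T)$ be the largest $K$ such that every statistic of order $K$, on every finite domain, is estimated by some run with $N$ records, at most $T$ steps and budget $\rho$. As $N\to\infty$, uniformly in $T\ge N$,
\[
(1-o(1))\frac{\ln N}{\ln\ln N}\le K^*(N,T)\le(2+o(1))\frac{\ln N}{\ln\ln N}.
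\]
\end{corollary}

Indeed, Corollary~\ref{cor:stat} uses $K^{(1+o(1))K}$ records, and Theorem~\ref{thm:lower} requires $K^{(1/2-o(1))K}$.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Noise Design.} \textsf{PLRV-O}~\cite{plrvo} poses the optimization problem studied here, and \textsf{Lap2}~\cite{lap2} continues its treatment of Laplace noise. Dong, Su and Zhang~\cite{dong} and Wei, Bienstock and Polychroniadou~\cite{wei} prove forms of high-dimensional optimality for Gaussian noise under squared error. These results concern the error of one release, so they are consistent with ours.

\medskip\noindent\textbf{Selection from Noisy Sums.} Cheu and Ullman~\cite{cheu} prove that selection needs $\Omega(\sqrt d)$ records in the pan-private and robust shuffle models, where each record is processed once. Asi et al.~\cite{asi} prove a lower bound for Gaussian noisy aggregation on a planted instance of the same kind as ours. Proposition~\ref{prop:baseline} uses their idea of distributing the noise, together with the methods of Braverman et al.~\cite{braverman} and Jayram~\cite{jayram}. Leeman and Manurangsi~\cite{leeman} obtain nearly optimal selection with Gaussian noise, using low-sensitivity queries that need not be sums. Beimel et al.~\cite{beimel} show that two rounds of shuffling support general secure computation. Their parties keep private randomness between rounds, which a run of DP-SGD does not.

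\medskip\noindent\textbf{Higher-Order Statistics and Gradient Methods.} Feldman and Ghazi~\cite{feldman} study statistical queries on $K$-tuples. Bell et al.~\cite{bell} give private protocols for pairwise statistics, in the local model and with secure computation between pairs. Abbe et al.~\cite{abbe} show that gradient descent with precise gradients can emulate general learning algorithms. Their emulation extracts individual samples, which privacy forbids.

\medskip\noindent\textbf{Techniques.} Cancelling the cross terms of a masked product is familiar from Beaver's multiplication protocol~\cite{beaver} and the register programs of Ben-Or and Cleve~\cite{benor}. Here the masks are the privacy noise itself, and each is discarded after one step. The correlation bound for~\eqref{eq:gip} is due to Babai, Nisan and Szegedy~\cite{bns}. Our contribution on the lower-bound side is the reduction from adaptive DP-SGD with arbitrary noise to that bound.

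\section{Conclusion}
\label{sec:conclusion}

Optimizing a PDF that is drawn independently at each step can reduce the sample complexity of DP-SGD superpolynomially without changing distortion. It cannot make DP-SGD as powerful as unrestricted private algorithms. Under the moments accountant and any step budget $T\ge N$, the reachable order of statistics is $\Theta(\log N/\log\log N)$.

Several limitations remain. \textsf{Ripple} uses fixed batches, exact arithmetic and an optimizer that is not a descent method, so we make no claim about training ordinary networks. The lower bound uses long records. It does not cover noise that is correlated across steps, or noise that is $(\epsilon,\delta)$-private without a bounded moments accountant. We have not closed the factor of two in Corollary~\ref{cor:law}, and we do not know whether Corollary~\ref{cor:select} is optimal among all PDFs.

\appendix

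\section{Ripple Mechanism Proofs}

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

Let $\mathsf R$ change the sign of all coordinates $(\nu,1)$. It preserves $\varphi$ and negates $\Theta$. Put $s(z)=\sin\Theta(z)$, so that $s(\mathsf Rz)=-s(z)$ and $\E_\varphi s=0$. The density of the sampler at $z$ is
\[
\varphi(z)\frac{1+\eta s(z)}2+\varphi(\mathsf Rz)\frac{1-\eta s(\mathsf Rz)}2=p(z).
\]

For the moments, let $a=\lambda+1\ge2$ and $G\sim\mathcal N(av,\sigma^2I)$. Completing the square gives
\[
\int p(z-v)^ap(z)^{1-a}dz=e^{a(a-1)\|v\|^2/(2\sigma^2)}\,\E\big[(1+\eta s(G-v))^a(1+\eta s(G))^{1-a}\big].
\]
For $|y|\le1/2$ we have $y-y^2\le\ln(1+y)\le y$. So the expectation is at most $e^{(a-1)\eta^2}\E e^U$, where
\[
U=a\eta\,s(G-v)-(a-1)\eta\,s(G).
\]
By Pinsker's inequality and $\E_\varphi s=0$, we have $|\E s(G-v)|\le(a-1)/\sigma$ and $|\E s(G)|\le a/\sigma$. Hence $\E U\le2a(a-1)\eta^2$. Since $|U|\le(2a-1)\eta$, Hoeffding's lemma gives $\ln\E e^U\le\E U+(2a-1)^2\eta^2/2$. The logarithm of the integral is therefore at most
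\[
\eta^2\Big[\frac{a(a-1)}2+(a-1)+2a(a-1)+\frac{(2a-1)^2}2\Big]\le6\eta^2a(a-1),
\]
where we used $a\ge2$. Replacing $v$ by $-v$ gives the other direction of the accountant for fixed batches. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}
\label{app:phase}

Suppose that at the start of iteration $k$, the current polynomial $f$ has degree at most $k$ and monomials in $\cM\cup\{1\}$. This holds for $k=K$.

In $Q$, the terms with $|\nu|\ne k$ are constants. A term with $|\nu|=k$ expands into divisors of $\nu$, and its coefficient of $\nu$ itself is $(-1)^kc_{\nu,1}\equiv f_\nu\pmod{2\pi}$. So $f-Q$ has monomials in $\cM\cup\{1\}$, has degree at most $k$, and has degree-$k$ coefficients in $2\pi\mathbb Z$. Deleting these terms preserves its values modulo $2\pi$ at integer points, and restores the hypothesis for $k-1$.

At the true batch sum, $\omega Y_{\nu,a}-c_{\nu,a}H_{\nu_a}=\omega Z_{\nu,a}$, so $Q(H)=\Theta(Z)$. Each iteration thus subtracts $\Theta(Z)$ from $f(H)$ modulo $2\pi$. This proves the formula for $W$. The $Z_t$ are independent, so $\E W=e^{\ii f(H)}$ once we know that $\gamma\ne0$.

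Since $\E_\varphi\sin\Theta=0$,
\[
|\gamma|\ge|\operatorname{Im}\gamma|=\eta\,\E_\varphi\sin^2\Theta=\frac\eta2\big(1-\E_\varphi\cos2\Theta\big).
\]
The set $\cM$ contains a monomial of degree one. Under $\varphi$, its term in $\Theta$ is an $\mathcal N(0,\omega^2\sigma^2)$ variable independent of the other terms. Hence $|\E_\varphi e^{2\ii\Theta}|\le e^{-2\omega^2\sigma^2}<1/3$, and $|\gamma|\ge\eta/3$. Finally, $|W|^2\le(9/\eta^2)^K=(54K/\rho)^K$. \qed

\subsection{Proofs of Corollaries~\ref{cor:stat}--\ref{cor:select}}
\label{app:cor}

By Theorem~\ref{thm:phase}, the output for a batch depends only on its own records and noise. The outputs for different batches are therefore independent, and each has modulus at most $\sqrt{A_K}$.

\medskip\noindent\textbf{Corollary~\ref{cor:stat}.} Use batches of size $K$, one-hot features, and all nonconstant monomials of degree at most $K$. Then $H$ is the histogram of the batch, and $F$ can be viewed as a function of it. Take
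\[
f(u)=\sum_{h}\arccos F(h)\prod_{x\in\cX}\binom{u_x}{h_x},
\]
where $h$ ranges over histograms of size $K$. This polynomial has degree at most $K$. At $u=H$, the product is $1$ if $h=H$ and $0$ otherwise. So $\E\operatorname{Re}W=\E\cos f(H)=\theta_F(P)$. By Hoeffding's inequality, the average over $J$ batches errs by more than $\tau$ with probability at most $2\exp(-J\tau^2/(2A_K))$. \qed

\medskip\noindent\textbf{Corollary~\ref{cor:test}.} Take $f=\pi q/2$ and write $s=s(P)$. Then
\[
\E[s\operatorname{Im}W]=\E\cos\Big(\frac\pi2\big(q(H)-s\big)\Big)\ge1-\frac{\pi^2}{24}>\frac12 .
\]
The average of $\operatorname{Im}W$ over $J$ batches has the wrong sign with probability at most $\exp(-J/(8A_K))$. \qed

\medskip\noindent\textbf{Corollary~\ref{cor:select}.} Let $m=\lceil K(3d)^{1/K}\rceil$ and $\cM=\{u_l^k:l\le d,\ 1\le k\le K\}$. Let $\bar R$ be the average of $m$ independent uniform signs, and put $\kappa=\E\bar R^K$. Comparison with Gaussian moments gives
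\[
\E\bar R^{2K}\le(2K-1)!!/m^K\le(K/m)^K\le1/(3d).
\]
Fix a position in the binary encoding of the indices, and let $s_l\in\{\pm1\}$ be the bit of $l$ in that position. Put
\[
q(u)=\sum_{l=1}^ds_l\big((u_l/m)^K-\kappa\big).
\]
At $u=H$, the term $l=j$ equals $s_j(1-\kappa)$. The other terms are centered and pairwise independent. Thus
\[
\E(q(H)-s_j)^2=\kappa^2+(d-1)\operatorname{Var}(\bar R^K)\le d\,\E\bar R^{2K}\le1/3 .
\]
Apply Corollary~\ref{cor:test} on separate batches for each of the $\lceil\log_2d\rceil$ positions, with failure probability $\beta/\lceil\log_2d\rceil$. For constant $\rho$ and $\beta$, this gives $\ln N\le(\ln d)/K+O(K\ln(K+1)+\ln\ln d)$. Choose $K=\lceil\sqrt{\ln d/\ln\ln d}\,\rceil$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Consider a run with $1\le N\le N_0$. Since $N_0\ge1$, we have $K/V>e$. By~\eqref{eq:V}, $\sum_t\zeta_{t,i}^2\chi_t^2\le V$ for every $i$. Let $h(Y)\in[0,1]$ be the probability, given $Y$, that the output exceeds $1/2$. Let $a(X)=\E h(Y)$ on dataset $X$.

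\subsection{A Record Acts Through Few Steps}

Fix $i$. Let $\E^{-i}$ and $\Pr^{-i}$ refer to the run in which the gradients of record $i$ are replaced by zero. In that run, define
\[
\xi_t=\zeta_{t,i}\left(\frac{p_t\big(Z_t-g_{t,i}(x_i;Y_{<t})\big)}{p_t(Z_t)}-1\right),\qquad a_{i,A}(X)=\E^{-i}\Big[h(Y)\prod_{t\in A}\xi_t\Big]
\]
for each set $A$ of steps. Given $Z_{<t}$ and the sampling bits of the other records, $\xi_t$ has mean zero and second moment at most $v_t=\zeta_{t,i}^2\chi_t^2$. Recall that $\sum_tv_t\le V$.

\begin{lemma}
\label{lem:trunc}
For every $X$ and $i$,
\[
\Big|a(X)-\sum_{|A|<K}a_{i,A}(X)\Big|\le\sqrt2\Big(\frac{eV}K\Big)^{K/2}=\frac{\sqrt2}{20N_0}.
\]
\end{lemma}

\begin{proof}
In the real run, regard $Z_t+S_{t,i}g_{t,i}$ as the noise of step $t$. Its conditional density, given the past and the other sampling bits, is $p_t\cdot(1+\xi_t)$. Hence
\[
a(X)=\E^{-i}\Big[h(Y)\prod_t(1+\xi_t)\Big]=\sum_Aa_{i,A}(X).
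\]
Let $e_k=\sum_{|A|=k}\prod_{t\in A}\xi_t$. For complex $z$, successive conditioning from the last step gives
\[
\E^{-i}\Big|\sum_kz^ke_k\Big|^2=\E^{-i}\prod_t|1+z\xi_t|^2\le\prod_t(1+|z|^2v_t)\le e^{|z|^2V}.
\]
Average over the circle $|z|^2=K/V$. This yields $\sum_k(K/V)^k\,\E^{-i}e_k^2\le e^K$. By Cauchy--Schwarz and $V/K\le1/2$,
\[
\sum_{k\ge K}\E^{-i}|e_k|\le e^{K/2}\Big(\sum_{k\ge K}(V/K)^k\Big)^{1/2}\le\sqrt2\,(eV/K)^{K/2}.\qedhere
\]
\end{proof}

\subsection{Few Steps Cannot Detect a Hard Interaction}

Let $E$ be a set of $K$ indices, and let $\Phi$ be a function of $x_E=(x_j)_{j\in E}$. Its \emph{discrepancy} is
\[
\disc(\Phi)=\sup\Big|\E\Big[\Phi(x_E)\prod_{j\in E}c_j(x_E)\Big]\Big|,
\]
where $x_E$ is uniform, and each $c_j$ takes values in $[-1,1]$ and does not depend on $x_j$.

\begin{lemma}[Babai, Nisan and Szegedy~\cite{bns}]
\label{lem:bns}
The function $F$ in~\eqref{eq:gip} has $\disc(F)\le\Delta:=e^{-r/4^K}$.
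\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz $K-1$ times, duplicating $x_1,\dots,x_{K-1}$ in turn. This gives
\[
\disc(F)^{2^{K-1}}\le\E_{x,x'}\Big|\E_{x_K}(-1)^{\sum_lx_{K,l}\prod_{j<K}(x_{j,l}+x'_{j,l})}\Big|=(1-2^{1-K})^r.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:cyl}
Let $i\in E\subseteq[N]$, $|E|=K$ and $|A|<K$. Fix the records outside $E$. If $|\Phi|\le1$ and $\disc(\Phi)\le\Delta$, then
\[
\big|\E_{x_E}[\Phi(x_E)\,a_{i,A}(X)]\big|\le3e^{NV}e^{-r/16^K}.
\]
\end{lemma}

\begin{proof}
\textbf{Change of variables.} Choose distinct indices $j(t)\in E\setminus\{i\}$ for $t\in A$, which is possible because $|A|\le K-1$. Put $J_t=E\setminus\{i,j(t)\}$ for $t\in A$, and $J_t=E\setminus\{i\}$ otherwise. Let $S$ denote the sampling bits of all records other than $i$. In the run without record $i$, define
\[
U_t=Z_t+\sum_{j\in J_t}S_{t,j}\,g_{t,j}(x_j;Y_{<t}).
\]
Then
\begin{align}
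Y_t&=U_t+\sum_{j\notin J_t\cup\{i\}}S_{t,j}\,g_{t,j}(x_j;Y_{<t}),\label{eq:Y}\\
Z_t&=U_t-\sum_{j\in J_t}S_{t,j}\,g_{t,j}(x_j;Y_{<t}).\label{eq:Z}
\end{align}
These recursions express $Y$, $Z$ and $\xi$ as functions of $(U,S,x_E)$. Let $Q_0$ be the law under which $S$ has its usual distribution and the $U_t\sim p_t$ are independent of each other and of $S$. It does not depend on the data. The sum in~\eqref{eq:Z} involves $U$ only through $U_{<t}$. So the law of $(U,S)$ under $\Pr^{-i}$ has density $L=\prod_tp_t(Z_t)/p_t(U_t)$ with respect to $Q_0$, and
\begin{equation}
\label{eq:rep}
a_{i,A}(X)=\E_{Q_0}\Big[L\,h(Y)\prod_{t\in A}\xi_t\Big].
\end{equation}

\textbf{Each factor misses a record.} Fix $(U,S)$. The record $x_i$ appears in neither~\eqref{eq:Y} nor~\eqref{eq:Z}, so $L\,h(Y)$ does not depend on $x_i$. By induction in~\eqref{eq:Y}, the only records of $E$ on which $Y_{<t}$ depends are the $x_{j(t')}$ with $t'\in A$ and $t'<t$. For $t\in A$, the index $j(t)$ is none of these, differs from $i$, and is not in $J_t$. By~\eqref{eq:Z}, $\xi_t$ therefore does not depend on $x_{j(t)}$.

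Let $B=\Delta^{-1/(K+1)}\ge1$. Define $\tilde a$ by replacing $L$ in~\eqref{eq:rep} with $L\mathbf 1\{L\le B\}$, and each $\xi_t$ with $\xi_t\mathbf 1\{|\xi_t|\le B\}$. For fixed $(U,S)$, the integrand is a product of at most $K$ factors, each bounded by $B$ and each missing a different record. Thus
\begin{equation}
\label{eq:main}
|\E_{x_E}[\Phi\,\tilde a]|\le B^K\Delta=1/B.
\end{equation}

\textbf{The tail of $L$.} Now fix $x_E$, and list $E\setminus\{i\}$ as $j_1,\dots,j_{K-1}$. Put
\[
w_{t,k}=\mathbf 1\{j_k\in J_t\}\,S_{t,j_k}\,g_{t,j_k}(x_{j_k};Y_{<t}),
\]
viewed through~\eqref{eq:Y} as a fixed function of $(U_{<t},S)$. Let $Q_k$ be the law under which $S$ is as before and, given $S$, the vector $U$ has density $\prod_tp_t(U_t-w_{t,1}-\dots-w_{t,k})$. Then $Q_{K-1}$ is the law of $(U,S)$ under $\Pr^{-i}$. By successive conditioning,
\[
\E_{Q_{k-1}}\Big(\frac{dQ_k}{dQ_{k-1}}\Big)^2\le\E\prod_t(1+S_{t,j_k}\chi_t^2)=\prod_t(1+\zeta_{t,j_k}\chi_t^2)\le e^{NV}.
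\]
The last step uses $\zeta\le N\zeta^2$ for $\zeta\in\{0\}\cup[1/N,1]$. By Cauchy--Schwarz, $Q_k(\mathcal E)\le(e^{NV}Q_{k-1}(\mathcal E))^{1/2}$ for every event $\mathcal E$. By induction, $Q_k(\mathcal E)\le e^{NV}Q_0(\mathcal E)^{2^{-k}}$. Markov's inequality gives $Q_0(L>B)\le1/B$, so
\[
\Pr\nolimits^{-i}(L>B)\le e^{NV}B^{-2^{1-K}}.
\]

\textbf{The truncation error.} Chebyshev's inequality gives $\Pr^{-i}(|\xi_t|>B\text{ for some }t\in A)\le V/B^2$. Also $\E^{-i}\prod_{t\in A}\xi_t^2\le\prod_{t\in A}v_t\le e^V$. By Cauchy--Schwarz, for every $x_E$,
\[
|a_{i,A}-\tilde a|\le e^{V/2}\big(e^{NV}B^{-2^{1-K}}+V/B^2\big)^{1/2}\le\sqrt2\,e^{NV}B^{-2^{-K}}.
\]
Adding~\eqref{eq:main} bounds the correlation by $3e^{NV}B^{-2^{-K}}$. Since $K+1\le2^K$, we have $B^{-2^{-K}}\le\Delta^{4^{-K}}=e^{-r/16^K}$.
\end{proof}

\subsection{The Hybrid Argument}

Let $x_1,\dots,x_M$ be independent and uniform on $\{0,1\}^r$, and regard $a$ as a function of the first $N$ of them. For $0\le i\le M$, put
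\[
D_i=\prod_{E\subseteq[i],\ |E|=K}\big(1+F(x_E)\big)\ge0 .
\]
For a nonempty family $\mathcal H$ of $K$-subsets of $[M]$, let $F_{\mathcal H}=\prod_{E\in\mathcal H}F(x_E)$, and let $i(\mathcal H)$ be the largest index in any of its members. Expanding the products gives $D_0=1$ and
\[
D_i-D_{i-1}=\sum_{\mathcal H:\ i(\mathcal H)=i}F_{\mathcal H}.
\]
There are at most $2^{M^K}$ families in all, and at most $(T+1)^K$ sets $A$ with $|A|<K$. The choice of $r$ ensures that
\begin{equation}
\label{eq:small}
2^{M^K}(T+1)^K\cdot3e^{NV}e^{-r/16^K}\le3e^{-6}<0.01 .
\end{equation}

Given $\mathcal H$, choose $E\in\mathcal H$ containing $i=i(\mathcal H)$, and fix the records outside $E$. Every other member of $\mathcal H$ misses an index of $E$. So, as a function of $x_E$, $F_{\mathcal H}$ has discrepancy at most $\Delta$ by Lemma~\ref{lem:bns}. Averaging over the fixed records, we obtain three bounds.
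\begin{itemize}
\item Always $|\E F_{\mathcal H}|\le\Delta$. By~\eqref{eq:small}, it follows that $|\E D_k-1|\le0.01$ for all $k$.
\item If $i>N$, then $a$ does not depend on $x_i$, so $|\E[F_{\mathcal H}\,a]|\le\Delta$.
\item If $i\le N$ and $|A|<K$, then $|\E[F_{\mathcal H}\,a_{i,A}]|\le3e^{NV}e^{-r/16^K}$ by Lemma~\ref{lem:cyl}.
\end{itemize}
Write $\E[D_Ma]-\E a=\sum_i\E[(D_i-D_{i-1})a]$. In each term with $i\le N$, replace $a$ by $\sum_{|A|<K}a_{i,A}$. Since $\E|D_i-D_{i-1}|\le\E D_i+\E D_{i-1}\le2.02$, Lemma~\ref{lem:trunc} bounds the total error of these replacements by $2.02\sqrt2N/(20N_0)<0.15$. What remains is at most $0.01$, by the bounds above and~\eqref{eq:small}. Hence
\begin{equation}
\label{eq:hybrid}
|\E[D_Ma]-\E a|<0.16 .
\end{equation}

Suppose now that the run estimates $\theta_F$. For the uniform distribution $P$, we have $|\theta_F(P)|\le\Delta<0.01$. Therefore $\E a\le1/3$.

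Next draw $(x_1,\dots,x_M)$ with density $D_M/\E D_M$, and let $P$ be the empirical distribution of this list. The function $F$ equals $1$ on any $K$ entries with distinct indices, so $\theta_F(P)\ge1-K^2/M\ge0.98$. On $N$ independent samples from $P$, the output therefore exceeds $1/2$ with probability at least $2/3$. These samples have distinct indices except with probability $N^2/(2M)\le0.01$. The list is exchangeable, so in that case they are distributed as its first $N$ entries. Thus $\E[D_Ma]/\E D_M\ge2/3-0.01$, and $\E[D_Ma]\ge0.65$. Since $\E a\le1/3$, this contradicts~\eqref{eq:hybrid}. \qed

\section{Proof of Proposition~\ref{prop:baseline}}
\label{app:baseline}

\noindent\textbf{Distributing the noise.} A standard Laplace variable has the law of $\sqrt{2R}\,G$, with $R$ standard exponential and $G$ an independent standard Gaussian. Replace each such $R$ by $R'=\max\{R,1/(10nT)\}$. This changes the law of the run by at most $1/10$ in total variation, and $\E[1/(2R')]\le1+\frac12\ln(10nT)\le\Lambda$. In both cases, $Z_t$ is now conditionally Gaussian with a diagonal covariance $\Sigma_t$. This covariance is independent of the past and of the sampling bits, and $\E\Sigma_t^{-1}\preceq\Lambda\E[b_t^{-2}]I$.

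At step $t$, publish $\Sigma_t$ and the bits $S_{t,i}$. Let each record publish $S_{t,i}g_{t,i}$ plus an independent $\mathcal N(0,\Sigma_t/N)$ vector. These messages sum to $Y_t$, so the resulting transcript $\Pi$ determines the run.

Take uniform records in $\{\pm1\}^d$ as the reference distribution. Compare $\Pi$ with the transcript in which record $i$ sends only noise. The chain rule for relative entropy gives
\[
I(x_i;\Pi)\le I(x_i;\Pi\mid X_{-i})\le N\mu^2\Lambda/2 .
\]
Let $m_{ij}=\E[x_{i,j}\mid\Pi]$. By Pinsker's inequality and the independence of the coordinates,
\begin{equation}
\label{eq:info}
\frac12\sum_j\E m_{ij}^2\le\sum_jI(x_{i,j};\Pi)\le N\mu^2\Lambda/2 .
\end{equation}

\noindent\textbf{From one record to all.} Fix $j$. The likelihood of $\Pi$ factors over the records. So planting coordinate $j$ in the records of $A\subseteq[N]$ multiplies the law of $\Pi$ by $u_A^2$, where $u_A=\prod_{i\in A}\sqrt{1+m_{ij}}$. Put $\mathsf h_j(A)=1-\E u_A=\frac12\E(u_A-1)^2$. Then $\mathsf h_j(\{i\})\le\frac12\E m_{ij}^2$.

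We use an argument of Jayram~\cite{jayram}. For disjoint sets $A_1,\dots,A_k$, expanding $\E\big(\sum_l(u_{A_l}-1)\big)^2\ge0$ gives
\[
\sum_{l<l'}\mathsf h_j(A_l\cup A_{l'})\le k\sum_l\mathsf h_j(A_l).
\]
For even $k$, a random perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while the sum grows by a factor of at most $k/(k-1)$. Start from the singletons, padded with empty sets to a power of two, and repeat. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we get $\mathsf h_j([N])\le4\sum_i\mathsf h_j(\{i\})$.

By~\eqref{eq:info}, the average of $\mathsf h_j([N])$ over $j$ is at most $2N^2\mu^2\Lambda/d$. The total variation distance between the planted and reference transcripts is at most $\sqrt{2\mathsf h_j([N])}$, whose average is at most $2N\mu\sqrt{\Lambda/d}$. Under the reference distribution, the output equals a uniformly random $j$ with probability at most $1/d$. This proves the proposition. \qed

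\medskip\noindent\textbf{Calibration.} For Gaussian noise of scale $b$, $\chi^2=e^{1/b^2}-1\ge b^{-2}$. For Laplace noise, a shift along one axis gives $\chi^2\ge\phi(1/b)-1$, where $\phi(y)=\frac23e^y+\frac13e^{-2y}$. We have $\phi(0)=1$, $\phi'(0)=0$ and $\phi''\ge\phi\ge1$, so $\phi(y)\ge1+y^2/2$. At $\lambda=1$, the per-step accountant of~\cite{plrvo} is a sum of nonnegative terms, the first of which is $\ln\big(1+\zeta^2(\E\phi(1/b)-1)\big)$. In all three cases, an accountant value of $O(1)$ at $\lambda=1$ implies $\sum_t\zeta_{t,i}^2\E[b_t^{-2}]=O(1)$, as stated in Section~\ref{sec:problem}.

\end{document}
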